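# Min Max Generalization for Deterministic Batch Mode Reinforcement Learning: A Minimax Theorem and an Approximation Scheme for Policy Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min max generalization asks for a policy with the best worst-case return over all Lipschitz systems that agree with a batch of transitions. Known relaxations bound the return of one given sequence of actions and leave the choice of the sequence to exhaustive search. We solve the policy search problem, for every horizon and up to a factor $1+\varepsilon$ on the Lipschitz constants, when the state dimension is at least $C_\varepsilon\log(nT)$ for $n$ transitions and $T$ stages. For fixed $\varepsilon$, a polynomial-time algorithm returns a randomized open-loop plan and a certified bound on its expected return. Once the constants are multiplied by $1+\varepsilon$, no policy can guarantee more, even if it uses feedback, learns online, or is told the true system. We also determine the exact price of not randomizing. A fixed sequence of actions achieves the same comparison with factors $\kappa_f,\kappa_\rho$ on the two constants if $\kappa_f^{-2}+\kappa_\rho^{-2}<1$, and in general does not if $\kappa_f^{-2}+\kappa_\rho^{-2}>1$.

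## 1. Introduction

In batch mode reinforcement learning, a policy must be chosen from recorded transitions alone. When the state space is large, the records leave most of it unexplored, and a policy that looks good in a fitted model may do badly on the real system.

Fonteneau, Murphy, Wehenkel and Ernst [8] proposed to judge a sequence of actions by its worst return over all deterministic systems that reproduce the sample and obey known Lipschitz bounds. Fonteneau, Ernst, Boigelot and Louveaux [5] showed that computing this worst return is NP-hard already for two stages. They gave tractable lower bounds on it, which they later extended to longer horizons [6].

This leaves three questions about the original goal of computing a policy. First, can exhaustive search over the exponentially many sequences be avoided? The CGRL algorithm [7] avoids it, but maximizes a looser bound. Second, how close to optimal can one get when the sample is sparse? The convergence results of [5] need small sample dispersion, and hence exponentially many transitions in the dimension. Third, how much is lost by fixing the actions in advance, instead of observing the system and learning about it?

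We answer these questions when the sample is smaller than exponential in the dimension. We measure accuracy on the Lipschitz constants $L=(L_f,L_\rho)$, which are in any case only prior upper bounds. Our main result is a polynomial-time algorithm that computes a distribution $P$ over sequences of actions such that, up to an arbitrarily small additive error,

$$
\inf_{M\in\mathcal M(L)}\ \mathbb E_{\vec u\sim P}\,J_M(\vec u)\ \ \ge\ \ \inf_{M\in\mathcal M((1+\varepsilon)L)}\ \max_{\vec u}\ J_M(\vec u).
$$

Here $\mathcal M(L)$ is the set of compatible systems and $J_M$ is the return. On the right, the actions are chosen after the system is revealed. The inequality is therefore both an approximation guarantee against all policies and a minimax theorem, although the return is not convex in the dynamics. No stability assumption is needed.

The proof rests on one observation. With slightly larger constants, an adversary can push the state in a direction that the sample does not see, and make this displacement grow faster than any two trajectories can separate. The effect of old actions is then negligible compared with a loss that the adversary can inflict anyway. Planning thus needs only bounded memory, even for expanding dynamics.

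The results appear in the following order:

- Section 2 reviews earlier work, and Section 3 defines the problem.
- Section 4 compresses the tree of action sequences into a graph of polynomial size that is valid for all compatible systems at once (Lemma 4.5).
- Section 5 treats randomized plans:
  - the compression error is absorbed by a factor $1+\varepsilon$ on the constants (Theorem 5.1),
  - a semidefinite game then gives the approximation scheme (Theorem 5.4) and the minimax theorem (Corollary 5.5).
- Section 6 treats deterministic sequences:
  - one system with larger constants is worse than all compatible systems, for all sequences simultaneously (Theorem 6.2),
  - the threshold $\kappa_f^{-2}+\kappa_\rho^{-2}=1$ is exact (Theorem 6.3).
- Section 7 shows that a logarithmic dimension condition is needed, and that the running time cannot be polynomial in $1/\varepsilon$ unless P = NP.

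## 2. Related Work

The closest works are [5–8]. Tang et al. [21] bound the value of a given policy by optimizing over Lipschitz $Q$-functions. Pessimistic model-based methods [13, 24] plan in a model modified according to its uncertainty. As far as we know, none of these works approximates the optimal worst-case return over Lipschitz dynamics for a sparse sample.

Robust Markov decision processes can be solved by dynamic programming when the uncertainty is rectangular, that is, independent across states [11, 17]. Without rectangularity, policy evaluation is NP-hard [23], and exact policy existence over an infinite horizon is undecidable [20]. Our uncertainty set is not rectangular, because the Lipschitz inequalities couple all states. The benefit of randomizing under ambiguity is studied in [3].

We borrow several techniques. Writing Lipschitz interpolation constraints on a Gram matrix is standard in performance estimation [18]. The program of Section 5.2 does this for the constraints of [5], on a tree instead of a path. We reduce dimension as in Johnson and Lindenstrauss [12]. An extra coordinate that records the distance to a given set appears in terminal embeddings [4]. Recent inputs serve as abstract states in [16, 25], under an incremental stability assumption that we do not make. Finally, explicit Lipschitz extensions were built by convex analysis in [1, 2]. Lemma 4.1 belongs to this family, and adds a jointly Lipschitz radius that is used to enclose all other extensions.

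## 3. Problem Formalization

### 3.1. The Batch Mode Setting

The state space is $\mathbb R^d$ with the Euclidean norm, and the action space $\mathcal U$ has $m\ge2$ elements. A system $M=(f,\rho)$ starts from a given state $x_0$. Under a sequence $\vec u=(u_0,\dots,u_{T-1})$ it produces

$$
x_{t+1}=f(x_t,u_t),\qquad J_M(\vec u)=\sum_{t=0}^{T-1}\rho(x_t,u_t).
$$

For each action $u$ we are given a nonempty set of transitions $(x^{u,k},r^{u,k},y^{u,k})$. There are $n$ transitions in total.

**Definition 3.1 (Compatible Systems).** For positive $L=(L_f,L_\rho)$, the set $\mathcal M(L)$ consists of the systems such that, for all $u$ and $k$,

- $f(\cdot,u)$ is $L_f$-Lipschitz and $f(x^{u,k},u)=y^{u,k}$,
- $\rho(\cdot,u)$ is $L_\rho$-Lipschitz and $\rho(x^{u,k},u)=r^{u,k}$.

We assume that $\mathcal M(L)\neq\emptyset$. For $\kappa=(\kappa_f,\kappa_\rho)$ we write $\kappa L=(\kappa_fL_f,\kappa_\rho L_\rho)$. In statements about running time, all inputs are rational.

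### 3.2. Four Min Max Values

**Definition 3.2 (Values).** With all infima taken over $M\in\mathcal M(L)$,

$$
\begin{aligned}
V_{\rm det}(L)&=\max_{\vec u}\inf_M J_M(\vec u), &
V_{\rm rand}(L)&=\sup_P\inf_M\mathbb E_{\vec u\sim P}J_M(\vec u),\\
V_{\rm fb}(L)&=\sup_\pi\inf_M\mathbb E_\pi J_M, &
V_{\rm orc}(L)&=\inf_M\max_{\vec u}J_M(\vec u).
\end{aligned}
$$

Here $P$ ranges over distributions on $\mathcal U^T$, which we call *randomized plans*. The feedback policy $\pi$ may randomize and may use all past states, actions and rewards.

The value studied in [5, 6, 8] is $V_{\rm det}$. The value $V_{\rm orc}$ is what an oracle that knows the system can guarantee. On a fixed system, any policy induces a distribution over sequences. Hence

$$
V_{\rm det}(L)\le V_{\rm rand}(L)\le V_{\rm fb}(L)\le V_{\rm orc}(L).
$$

All four values are nonincreasing in $L_f$ and $L_\rho$.

For an accuracy $\varepsilon\in(0,1/2]$ we use the condition

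$$
d\ \ge\ \frac{C}{\varepsilon^{2}}\Big(\log(nT)+\frac{\log(1/\varepsilon)}{\varepsilon}\log m\Big),\tag{D}
$$

where $C$ is a sufficiently large absolute constant. Since $m\le n$, it holds when $d\ge C_\varepsilon\log(nT)$. It places no restriction on the positions of the sample points.

### 3.3. Lifted Systems and Standard Tools

**Definition 3.3 (Lifted System).** Let $E=\mathbb R^d\times\mathbb R^{d'}$ with $d'\ge0$, and identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$. A lifted system with constant $K$ is a family of $K$-Lipschitz maps $f(\cdot,u):E\to E$ with $f(x^{u,k},u)=y^{u,k}$. For a word $w$ over $\mathcal U$, we write $x(w)$ for the state reached from $x_0$ under $w$.

For $x\in E$, put

$$
\delta_u(x)=\min_k\|x-x^{u,k}\|,\qquad
\underline\rho(x,u)=\max_k\big(r^{u,k}-L_\rho\|x-x^{u,k}\|\big).
$$

The function $\underline\rho(\cdot,u)$ is $L_\rho$-Lipschitz and interpolates the sampled rewards. On $\mathbb R^d$ it lies below every compatible reward function.

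We use four standard facts.

- **(F1)** A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant [14].
- **(F2)** For a continuous convex-concave function on a product of compact convex sets, the minimum and the maximum can be exchanged [19].
- **(F3)** Let $\mathsf g$ be standard Gaussian in $\mathbb R^d$, let $v$ be uniform on the unit sphere, let $\|e\|\le1$ and let $0<t<1$. Each of the events $|\|\mathsf g\|^2/d-1|>t$, $|\langle\mathsf g,e\rangle|>t\sqrt d$ and $|\langle v,e\rangle|>t$ has probability at most $2\exp(-cdt^2)$, for an absolute $c>0$ [22].
- **(F4)** Consider a convex body with a membership test and known inscribed and circumscribed balls. A continuous convex function on it, with a known bound and computable to any precision, can be minimized within $\zeta$ in oracle time polynomial in the encoding length of these data and of $\zeta$ ([10, Section 4.3], applied to the epigraph). Convex quadratic programs can be solved exactly in polynomial time [15].

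## 4. Compressing the Tree of Action Sequences

### 4.1. A Reference System

Fix an action $u$. For a probability vector $\lambda$ on its transitions, put

$$
\bar x=\sum_k\lambda_kx^{u,k},\qquad \bar y=\sum_k\lambda_ky^{u,k},\qquad
D(\lambda)=\sum_k\lambda_k\Big(\|x^{u,k}-\bar x\|^2-\frac{\|y^{u,k}-\bar y\|^2}{L_f^{2}}\Big).
$$

A variance is half the mean squared distance between two independent copies. The Lipschitz inequalities therefore give $D(\lambda)\ge0$.

**Lemma 4.1.** *Let $0<p\le1$ and $q=1-p$. For $z\in\mathbb R^d$, let $\lambda$ minimize the convex quadratic function*

$$
\|z-\bar x\|^2+(1-p/2)\,D(\lambda)\tag{4.1}
$$

*over probability vectors. Set $Y_u(z)=\bar y$ and $R_u(z)=(\|z-\bar x\|^2+qD(\lambda))^{1/2}$. These values do not depend on the choice of minimizer. They satisfy $Y_u(x^{u,k})=y^{u,k}$, $R_u(x^{u,k})=0$, and*

$$
\frac{p}{L_f^2}\|Y_u(z)-Y_u(z')\|^2+\big(R_u(z)-R_u(z')\big)^2\le\|z-z'\|^2\qquad\text{for all }z,z'.\tag{4.2}
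$$

*For rational inputs, any composition of at most $T$ maps $Y_u$, and the values $R_u^2$ along it, can be computed exactly in time polynomial in $T$ and the encoding length.*

The proof is in Appendix A. Until Section 6 we need only $p=1$, for which $f^\circ(\cdot,u)=Y_u$ is an $L_f$-Lipschitz interpolant. We call it the *reference system* and denote its states by $x^\circ(w)$. We extend it to any $E$ by first projecting onto $\mathbb R^d$.

### 4.2. Merging Sequences of Actions

Fix the parameters

$$
\gamma=\frac{\varepsilon}{10},\qquad K=(1+\gamma)L_f,\qquad a=(1+\gamma)K,\qquad \theta=\frac{\gamma^2}{18}.
$$

Let $\ell$ be the least integer with $(6/\gamma)(1+\gamma)^{-\ell}\le\theta\gamma/2$. Then $\ell=O(\varepsilon^{-1}\log(1/\varepsilon))$.

A lifted system $f$ with constant $K$ agrees with $f^\circ$ on the sample. Hence $\|f(x,u)-f^\circ(x,u)\|\le2K\delta_u(x)$, and so

$$
\|f(x,u)-f^\circ(x',u)\|\le K\|x-x'\|+2K\min\{\delta_u(x),\delta_u(x')\}.\tag{4.3}
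$$

**Definition 4.2 (Scale, Anchor and Type).** The empty word has scale $\sigma(\emptyset)=0$ and anchor $c(\emptyset)=x_0$. Recursively,

$$
\sigma(wu)=a\max\{\sigma(w),\delta_u(x^\circ(w))\},\qquad c(wu)=y^{u,k},
$$

where $k$ is the first index attaining $\delta_u(x^\circ(w))$. A word shorter than $\ell$ is its own type. Any other word $w$ consists of a prefix $w^-$ followed by $\ell$ actions. Its type is the pair formed by $c(w^-)$ and these $\ell$ actions.

Words of a given length have at most $nm^\ell$ types.

**Lemma 4.3.** *Let $w,w'$ have the same length and type, with $\sigma(w')\le\sigma(w)$. In every lifted system with constant $K$,*

$$
\|x(w)-x(w')\|\le\frac{\theta\gamma}{2}\,\sigma(w).
$$

*Proof.* For all $\sigma,\delta\ge0$,

$$
K\frac2\gamma\sigma+2K\delta\le\frac2\gamma\,a\max\{\sigma,\delta\}.\tag{4.4}
$$

With (4.3), induction gives $\|x(w)-x^\circ(w)\|\le(2/\gamma)\sigma(w)$ for every word $w$. The definition of the anchor gives $\|x^\circ(w)-c(w)\|\le\sigma(w)$. Thus $\|x(w)-c(w)\|\le(3/\gamma)\sigma(w)$.

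If $w$ and $w'$ are shorter than $\ell$, they are equal. Otherwise their prefixes have the same anchor and are followed by the same $\ell$ actions. Since $\sigma(w)\ge a^\ell\sigma(w^-)$, and likewise for $w'$,

$$
\|x(w)-x(w')\|\le K^\ell\frac3\gamma\big(\sigma(w^-)+\sigma(w'^-)\big)\le\frac6\gamma(1+\gamma)^{-\ell}\sigma(w).\qquad\square
$$

**Definition 4.4 (Planning Graph).** Let $S_0=\{\emptyset\}$. For $t\le T-2$, group the words $su$, with $s\in S_t$ and $u\in\mathcal U$, by type. In each group keep one word of smallest scale, and write $[su]$ for the word kept in the group of $su$. The kept words form $S_{t+1}$. Let $\mathcal W$ consist of $\emptyset$ and all the words $su$ just considered.

To a sequence $\vec u$ associate $s_0=\emptyset$, $\tau_0=0$ and

$$
s_{t+1}=[s_tu_t],\qquad \tau_{t+1}=a\max\{\tau_t,\delta_{u_t}(x^\circ(s_t))\}.
$$

The nodes of the planning graph are the pairs $(s_t,\tau_t)$, $t<T$, that arise in this way, together with a sink. Each pair has one outgoing arc per action. The arcs of layer $T-1$ enter the sink.

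Paths from $(\emptyset,0)$ to the sink correspond bijectively to sequences of actions. The set $\mathcal W$ is closed under taking prefixes, and $|\mathcal W|\le Tnm^{\ell+1}$. Each nonzero $\tau_t$ has the form $a^j\delta_u(x^\circ(s))$ with $j\le T$ and $s\in\mathcal W$, so there are at most $Tm|\mathcal W|$ such values. The squares of all scales are rational.

The graph can therefore be built in time polynomial in $T$, $m^\ell$ and the encoding length of the input. In Sections 5 and 6, "polynomial" has this meaning.

### 4.3. The Penalized Return

The next lemma bounds the error caused by merging. It also bounds $\tau_t$ in terms of distances to the sample along the trajectory of an arbitrary lifted system. The second bound is what will let the adversary absorb the error.

**Lemma 4.5.** *Let $(x_t)$ be the trajectory of a lifted system with constant $K$ under $\vec u$. Define $\nu_0=0$ and $\nu_{t+1}=a\max\{\nu_t,\delta_{u_t}(x_t)\}$. Then, for all $t<T$,*

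$$
\text{(a)}\quad\|x_t-x(s_t)\|\le\theta\tau_t,\qquad\qquad\text{(b)}\quad\tau_t\le\frac6\gamma\,\nu_t.
$$

*Proof.* (a) Kept words have smallest scale, so induction gives $\sigma(s_{t+1})\le\sigma(s_tu_t)\le\tau_{t+1}$. The claim is trivial for $t=0$. If it holds at time $t$, then Lemma 4.3 gives

$$
\|x_{t+1}-x(s_{t+1})\|\le K\theta\tau_t+\frac{\theta\gamma}2\tau_{t+1}\le\Big(\frac1{1+\gamma}+\frac\gamma2\Big)\theta\tau_{t+1}\le\theta\tau_{t+1}.
$$

(b) Let $(x^\circ_t)$ be the reference trajectory under $\vec u$. By (4.3), (4.4) and induction, $\|x_j-x_j^\circ\|\le(2/\gamma)\nu_j$. Applying (a) to the reference system, we obtain

$$
\delta_{u_j}(x^\circ(s_j))\le\delta_{u_j}(x_j)+\frac2\gamma\nu_j+\theta\tau_j.
$$

For $t\ge1$, multiply by $a^{t-j}$ and maximize over $j<t$. The left side becomes $\tau_t$. On the right, $a^{t-j}\delta_{u_j}(x_j)\le\nu_t$, $a^{t-j}\nu_j\le\nu_t$ and $a^{t-j}\tau_j\le\tau_t$. Hence $\tau_t\le(3/\gamma)\nu_t+\theta\tau_t$, and (b) follows from $\theta\le1/2$. $\square$

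**Definition 4.6 (Penalized Return).** For a lifted system $f$,

$$
G_f(\vec u)=\sum_{t=0}^{T-1}\Big(\underline\rho(x(s_t),u_t)-\theta L_\rho\tau_t\Big).
$$

This quantity is additive along the planning graph, and depends on $f$ only through the states $x(w)$ with $w\in\mathcal W$. By Lemma 4.5(a), every lifted system with constant $K$ satisfies

$$
G_f(\vec u)\le\sum_{t=0}^{T-1}\underline\rho(x_t,u_t).\tag{4.5}
$$

## 5. A Relaxation Scheme for Randomized Plans

### 5.1. Realizing a Lifted System in the State Space

Lifting and penalizing both favor the adversary. We show that a single system on $\mathbb R^d$, with slightly larger constants, reproduces both advantages for all sequences.

**Theorem 5.1.** *Assume (D). For every lifted system $f$ with constant $L_f$, there exists $M'\in\mathcal M((1+\varepsilon)L)$ such that*

$$
J_{M'}(\vec u)\le G_f(\vec u)\qquad\text{for all }\vec u\in\mathcal U^T.
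$$

*Proof.* **Step 1: removing the extra dimensions.** Let $Z\subset E$ consist of all points $x^{u,k}$, $y^{u,k}$ and $x(w)$, $w\in\mathcal W$. Then $\log|Z|=O(\log(nT)+\ell\log m)$.

Define $\Pi(z,z')=z+Az'/\sqrt d$, where $A$ is a $d\times d'$ standard Gaussian matrix. This map fixes $\mathbb R^d$. For a unit vector $(z,z')$, the variable $\|\Pi(z,z')\|^2-1$ is distributed as

$$
2\|z'\|\frac{\langle z,\mathsf g\rangle}{\sqrt d}+\|z'\|^2\Big(\frac{\|\mathsf g\|^2}{d}-1\Big).
$$

By (F3), (D) and a union bound, we can fix $A$ so that $\Pi$ multiplies every distance in $Z$ by a factor between $(1+\gamma/4)^{-1}$ and $1+\gamma/4$.

**Step 2: finding a direction that the sample does not see.** In the same way, there is a unit vector $v\in\mathbb R^d$ with $|\langle v,z-z'\rangle|\le(\gamma/2)\|z-z'\|$ for all $z,z'\in\Pi Z$. Write $x^\perp=x-\langle x,v\rangle v$. For $z\in\Pi Z$, the coordinate $\langle z,v\rangle$ is then a $\gamma$-Lipschitz function of $z^\perp$. Extend this function by (F1) to a $\gamma$-Lipschitz function $g$ on the hyperplane orthogonal to $v$, and put

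$$
Q(x)=x^\perp+g(x^\perp)v,\qquad H(x)=\langle x,v\rangle-g(x^\perp),\qquad\Gamma=Q(\mathbb R^d).
$$

The hypersurface $\Gamma$ contains $\Pi Z$. The map $Q$ fixes $\Gamma$ and is $\sqrt{1+\gamma^2}$-Lipschitz.

The map $\Psi=(Q,H)$ is a bijection from $\mathbb R^d$ onto $\Gamma\times\mathbb R$, and it sends $z\in\Gamma$ to $(z,0)$. It differs from the isometry $x\mapsto(x^\perp,\langle x,v\rangle)$ by a $\sqrt2\gamma$-Lipschitz map. Since $\gamma\le1/20$, both $\Psi$ and $\Psi^{-1}$ are $(1+2\gamma)$-Lipschitz.

**Step 3: defining the system.** For each $u$, the assignments

$$
x^{u,k}\mapsto y^{u,k},\qquad \Pi x(s)\mapsto\Pi x(su)\quad(su\in\mathcal W)
$$

define a $(1+\gamma/4)^2L_f$-Lipschitz map. Extend it to $\mathbb R^d$ by (F1), and then apply $Q$ to its values. The result $\tilde f(\cdot,u)$ takes values in $\Gamma$ and has constant at most $(1+\gamma/4)^3L_f\le K$. So $\tilde f$ is a lifted system with constant $K$, whose state after $w\in\mathcal W$ is $\Pi x(w)$.

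On $\Gamma\times\mathbb R$ define

$$
\begin{aligned}
f'((z,h),u)&=\Big(\tilde f(z,u),\ \sqrt{a^2h^2+(a^2-K^2)\,\delta_u(z)^2}\Big),\\
\rho'((z,h),u)&=\max_k\Big(r^{u,k}-(1+2\gamma)L_\rho\sqrt{\|z-x^{u,k}\|^2+h^2}\Big).
\end{aligned}
$$

Both maps interpolate the sample, which lies at height $0$. Since $\delta_u$ is 1-Lipschitz, a squared increment of $f'$ is at most

$$
K^2\|\Delta z\|^2+a^2|\Delta h|^2+(a^2-K^2)\|\Delta z\|^2.
$$

Thus $f'$ is $a$-Lipschitz. Let $M'$ be the system on $\mathbb R^d$ obtained from $(f',\rho')$ by the change of coordinates $\Psi$. Its constants are at most $(1+2\gamma)^2(1+\gamma)^2L_f$ and $(1+2\gamma)^2L_\rho$. As $e^{6\gamma}\le1+\varepsilon$, we have $M'\in\mathcal M((1+\varepsilon)L)$.

**Step 4: comparing rewards.** Fix $\vec u$, and let $(z_t,h_t)$ be the trajectory of $f'$ from $(x_0,0)$. Then $(z_t)$ is the trajectory of $\tilde f$, to which Lemma 4.5 applies. Since $a^2-K^2\ge\gamma a^2$, we have $h_{t+1}\ge a\max\{h_t,\sqrt\gamma\,\delta_{u_t}(z_t)\}$. By induction $h_t\ge\sqrt\gamma\,\nu_t$, and Lemma 4.5(b) gives

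$$
\sqrt\gamma\,h_t\ge\frac{\gamma^2}6\tau_t=3\theta\tau_t.
$$

Note that $(1+\gamma)^2+\gamma\le(1+2\gamma)^2$. For every $k$, the Cauchy–Schwarz inequality, Lemma 4.5(a) and Step 1 now give

$$
\begin{aligned}
(1+2\gamma)\sqrt{\|z_t-x^{u_t,k}\|^2+h_t^2}
&\ge(1+\gamma)\|z_t-x^{u_t,k}\|+\sqrt\gamma\,h_t\\
&\ge(1+\gamma)\|\Pi x(s_t)-x^{u_t,k}\|-2\theta\tau_t+3\theta\tau_t\\
&\ge\|x(s_t)-x^{u_t,k}\|+\theta\tau_t.
\end{aligned}
$$

The reward of $M'$ at stage $t$ is therefore at most $\underline\rho(x(s_t),u_t)-\theta L_\rho\tau_t$. Summing over $t$ proves the theorem. $\square$

### 5.2. The Semidefinite Game

Fix a tolerance $\zeta>0$, and define $\xi>0$ by $L_\rho\,\xi\sum_{t<T}L_f^t=\zeta/2$. Let $\Phi$ be the polytope of unit flows from $(\emptyset,0)$ to the sink of the planning graph. A flow defines a randomized plan: at each node, choose an outgoing arc with probability proportional to its flow. The probability that this plan uses an arc equals the flow on that arc.

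The planner chooses a flow, and the adversary chooses vectors $\mathbf x_w\in\mathbb R^d\times\mathbb R^{|\mathcal W|}$ for $w\in\mathcal W$.

> **Problem $(\mathcal P_\varepsilon)$:**
>
> $$\max_{\boldsymbol\phi\in\Phi}\ \min_{(\mathbf x_w)}\ \sum_{(s,\tau),\,u}\boldsymbol\phi_{(s,\tau),u}\Big(\underline\rho(\mathbf x_s,u)-\theta L_\rho\tau\Big)$$
>
> subject to
>
> $$\begin{aligned}\|\mathbf x_{su}-y^{u,k}\|^2&\le L_f^2\|\mathbf x_s-x^{u,k}\|^2&&\text{for all }su\in\mathcal W\text{ and all }k,\\ \|\mathbf x_{su}-\mathbf x_{s'u}\|^2&\le L_f^2\|\mathbf x_s-\mathbf x_{s'}\|^2&&\text{for all distinct }su,s'u\in\mathcal W,\\ \|\mathbf x_\emptyset-x_0\|^2&\le\xi^2.\end{aligned}$$

The words $s$ and $s'$ may have different lengths, which enforces time invariance. The slack $\xi$ serves only to give the feasible set an interior.

Let the columns of $\mathbf B$ be the $\mathbb R^d$-components of the vectors $\mathbf x_w$, and let $\mathbf N$ be the Gram matrix of the full vectors. A pair $X=(\mathbf B,\mathbf N)$, with $\mathbf N$ symmetric, arises in this way exactly when

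$$
\begin{pmatrix}I_d&\mathbf B\\ \mathbf B^\top&\mathbf N\end{pmatrix}\succeq0.
$$

All squared distances in $(\mathcal P_\varepsilon)$ are affine in $X$. The feasible pairs thus form a closed convex set $\mathcal K$, which is bounded by the first and third constraints.

Write $\mathcal G(X,\phi)$ for the objective. It is continuous, and linear in $\phi$. It is convex in $X$, because minus the square root of a nonnegative affine function is convex, and maxima preserve convexity. By (F2), the game has a value

$$
v^*=\max_{\phi\in\Phi}\min_{X\in\mathcal K}\mathcal G(X,\phi)=\min_{X\in\mathcal K}\max_{\phi\in\Phi}\mathcal G(X,\phi).\tag{5.1}
$$

**Lemma 5.2.** *There is a lifted system $f$ with constant $L_f$ such that $G_f(\vec u)\le v^*+\zeta/2$ for all $\vec u$.*

*Proof.* Take vectors $(\mathbf x_w)$ that attain the outer minimum on the right of (5.1). For each $u$, the assignments $x^{u,k}\mapsto y^{u,k}$ and $\mathbf x_s\mapsto\mathbf x_{su}$ define an $L_f$-Lipschitz map. Extend these maps by (F1) to a lifted system $f$.

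Started from $\mathbf x_\emptyset$, this system reaches $\mathbf x_w$ after $w\in\mathcal W$. Started from $x_0$, it therefore satisfies $\|x(w)-\mathbf x_w\|\le L_f^{|w|}\xi$. The objective is at most $v^*$ on the unit flow along any path. Replacing $\mathbf x_w$ by $x(w)$ changes it by at most $L_\rho\xi\sum_{t<T}L_f^t=\zeta/2$. $\square$

**Lemma 5.3.** *A rational flow $\phi\in\Phi$ and a rational number $b$ with*

$$
v^*-\zeta/2\le b\le\min_{X\in\mathcal K}\mathcal G(X,\phi)
$$

*can be computed in polynomial time.*

*Proof.* We check the hypotheses of (F4). By induction on $|w|$, feasible vectors have norm at most $2^{\rm poly}$. This bounds both $\mathcal K$ and $\mathcal G$.

For an interior point, take $\mathbf x_w=(x^\circ(w),\alpha_{|w|}e_w)$, where the $e_w$ are orthonormal and $\alpha_t=(\xi/2)(L_f/2)^t$. Every constraint of $(\mathcal P_\varepsilon)$ holds with slack at least $2^{-\rm poly}$. Moreover, $\mathbf N-\mathbf B^\top\mathbf B$ is diagonal with entries $\alpha_{|w|}^2$. Hence $\mathcal K$ contains a known ball of radius $2^{-\rm poly}$. Membership in $\mathcal K$ can be tested in polynomial time.

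By (F4), the continuous concave function $\psi(\phi)=\min_X\mathcal G(X,\phi)$ can thus be evaluated on $\Phi$ to any precision.

Parametrize $\Phi$ by the flows on all but one outgoing arc of each node. The uniform random plan puts flow at least $m^{-T}$ on every arc. In these coordinates, $\Phi$ therefore contains a known ball of radius $2^{-\rm poly}$. A second use of (F4) gives $\phi$ with $\psi(\phi)\ge v^*-\zeta/4$. Take for $b$ a lower estimate of $\psi(\phi)$ within $\zeta/4$. $\square$

### 5.3. The Main Theorem

**Theorem 5.4.** *There is a deterministic algorithm that takes an instance, $\varepsilon\in(0,1/2]$ and $\zeta>0$, and returns a randomized plan $P$ and a number $b$ with the following properties.*

1. *In every dimension, $\mathbb E_{\vec u\sim P}J_M(\vec u)\ge b$ for all $M\in\mathcal M(L)$.*
2. *Under (D), there is a system $M'\in\mathcal M((1+\varepsilon)L)$ on which no sequence of actions, and hence no policy, obtains more than $b+\zeta$.*

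*The running time is $m^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ times a fixed polynomial in $T$ and the encoding length of the input. The plan is returned as a random walk on an explicit graph.*

*Proof.* Take $\phi$ and $b$ from Lemma 5.3, and let $P$ be the plan defined by $\phi$.

Let $M=(f,\rho)\in\mathcal M(L)$. Its states $x(w)$, $w\in\mathcal W$, define a point $X_f\in\mathcal K$. By $\rho\ge\underline\rho$ and (4.5),

$$
\mathbb E_PJ_M(\vec u)\ge\mathbb E_PG_f(\vec u)=\mathcal G(X_f,\phi)\ge b.
$$

For the second property, apply Theorem 5.1 to the lifted system of Lemma 5.2. The resulting system satisfies $J_{M'}(\vec u)\le v^*+\zeta/2\le b+\zeta$ for all $\vec u$. $\square$

Condition (D) does not involve $\zeta$, and rationality was used only for the running time. Letting $\zeta\to0$ gives the minimax theorem, for arbitrary real data.

**Corollary 5.5.** *Under (D),*

$$
V_{\rm orc}((1+\varepsilon)L)\ \le\ V_{\rm rand}(L)\ \le\ V_{\rm fb}(L)\ \le\ V_{\rm orc}(L).
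$$

## 6. The Case of Deterministic Sequences

Theorem 5.4 bounds an expectation over the planner's own random choices. We now return to the formulation of [5], where a single sequence must be chosen.

### 6.1. A Uniformly Worst System

In this subsection, $0<p<1$, $q=1-p$, $\kappa_f=p^{-1/2}$ and $\kappa_\rho=q^{-1/2}$. With $Y_u$ and $R_u$ from Lemma 4.1 for this $p$, define on $\mathbb R^d\times\mathbb R$

$$
f^*((z,h),u)=\Big(Y_u(z),\ \kappa_fL_f\sqrt{R_u(z)^2+h^2}\Big).
$$

By (4.2), a squared increment of $f^*$ is at most

$$
\|\Delta Y_u\|^2+\kappa_f^2L_f^2\big(|\Delta R_u|^2+|\Delta h|^2\big)\le\kappa_f^2L_f^2\big(\|\Delta z\|^2+|\Delta h|^2\big).
$$

Since it also interpolates the sample, $f^*$ is a lifted system with constant $\kappa_fL_f$.

**Lemma 6.1.** *Let $(z_t,h_t)$ be the trajectory of $f^*$ under $\vec u$, and let $(x_t)$ be that of any $M\in\mathcal M(L)$. For all $t$ and all $y\in\mathbb R^d$,*

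$$
\|x_t-y\|^2\le\kappa_\rho^2\big(\|z_t-y\|^2+h_t^2\big).\tag{6.1}
$$

*Proof.* We show by induction that $\|x_t-z_t\|^2\le(p/q)h_t^2$. This is clear for $t=0$. It implies (6.1) at time $t$, because $p+q=1$ gives

$$
\|x_t-y\|^2\le\frac{\|z_t-y\|^2}q+\frac{\|x_t-z_t\|^2}p.
$$

Let $\lambda$ minimize (4.1) for the point $z_t$ and the action $u_t$. Average the inequalities $\|x_{t+1}-y^{u_t,k}\|^2\le L_f^2\|x_t-x^{u_t,k}\|^2$ with weights $\lambda_k$, and then use (6.1) with $y=\bar x$. This gives

$$
\|x_{t+1}-\bar y\|^2\le L_f^2\big(\|x_t-\bar x\|^2+D(\lambda)\big)\le\frac{L_f^2}q\big(R_{u_t}(z_t)^2+h_t^2\big)=\frac pq\,h_{t+1}^2.
$$

Since $\bar y=z_{t+1}$, the induction is complete. $\square$

**Theorem 6.2.** *Under (D), there is a system $M'\in\mathcal M((1+\varepsilon)\kappa L)$ such that*

$$
J_{M'}(\vec u)\le J_M(\vec u)\qquad\text{for all }\vec u\in\mathcal U^T\text{ and all }M\in\mathcal M(L).\tag{6.2}
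$$

*For rational $p$ one can compute, within the time bound of Theorem 5.4, a sequence $\vec u^{\,*}$ and a number $b$ with*

$$
V_{\rm orc}((1+\varepsilon)\kappa L)-\zeta\ \le\ b\ \le\ \inf_{M\in\mathcal M(L)}J_M(\vec u^{\,*}).
$$

*The right inequality holds in every dimension.*

*Proof.* Choose rational constants $L'$ with $\kappa L\le L'\le(1+\varepsilon/3)\kappa L$ componentwise. Carry out Section 4 with constants $L'$ and accuracy $\varepsilon/3$, which only changes the constant in (D).

By Lemma 6.1 with $y=x^{u_t,k}$, every $M\in\mathcal M(L)$ satisfies

$$
\rho(x_t,u_t)\ge\max_k\Big(r^{u_t,k}-L'_\rho\sqrt{\|z_t-x^{u_t,k}\|^2+h_t^2}\Big).
$$

So (4.5), applied to $f^*$, gives $G_{f^*}(\vec u)\le J_M(\vec u)$. Theorem 5.1 gives $M'\in\mathcal M((1+\varepsilon/3)L')$ with $J_{M'}(\vec u)\le G_{f^*}(\vec u)$ for all $\vec u$. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, this proves (6.2).

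By Lemma 4.1, the states of $f^*$ on $\mathcal W$ can be computed in polynomial time, with heights represented by their squares. Round each arc's contribution to $G_{f^*}$ down to a rational within $\zeta/T$. Let $\vec u^{\,*}$ be a longest path in the acyclic planning graph for these weights, and let $b$ be its weight. Then $b\le G_{f^*}(\vec u^{\,*})$ and $\max_{\vec u}G_{f^*}(\vec u)\le b+\zeta$. The two inequalities follow. $\square$

### 6.2. The Exact Threshold

**Theorem 6.3.** *Let $\kappa_f,\kappa_\rho\ge1$.*

1. *If $\kappa_f^{-2}+\kappa_\rho^{-2}<1$, there is a constant $C_\kappa$ such that every instance with $d\ge C_\kappa\log(nT)$ satisfies $V_{\rm det}(L)\ge V_{\rm orc}(\kappa L)$.*
2. *If $\kappa_f^{-2}+\kappa_\rho^{-2}>1$, there are $n$ and $T$ such that, in every dimension, some instance satisfies $V_{\rm det}(L)<V_{\rm rand}(\kappa L)$.*

The threshold is thus the same whether a fixed sequence is compared with randomized plans, feedback policies or the oracle. For equal factors it is $\sqrt2$.

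*Proof.* For the first part, choose a rational $p$ with $\kappa_f^{-2}<p<1-\kappa_\rho^{-2}$, and apply (6.2) with $\varepsilon$ small enough.

For the second part, put

$$
L=(1,1),\qquad p=\kappa_f^{-2},\qquad\alpha_t=p^{-t},\qquad\beta_t=\sum_{j=0}^tp^j.
$$

Fix a unit vector $e$ and a large number $\Omega$. Let $o_t=t\Omega e$ and $x_0=0$. For $0\le t<T$ there are two actions $(t,\pm)$, each with the single transition $(o_t\pm\alpha_te,\ 0,\ o_{t+1})$. Write $x^u$ and $y^u$ for the endpoints of the transition of $u$. Call a sequence *ordered* if it uses an action $(t,\pm)$ at every stage $t$.

*Deterministic sequences.* Take $\rho(x,u)=-\|x-x^u\|$. An ordered sequence never repeats an action. We may therefore take $f(x,u)=y^u\pm(x-x^u)$, with each sign chosen so that the next state and the next sample point lie on opposite sides of $y^u$. The distances to the sample points then add up, so that

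$$
\|x_t-x^{u_t}\|=\alpha_0+\dots+\alpha_t=\alpha_t\beta_t.
$$

For a sequence that is not ordered, take $f(x,u)=y^u$. Its first misplaced action costs at least $\Omega-\max_t\alpha_t$. For $\Omega$ large enough in terms of $T$ and $p$, we conclude that $V_{\rm det}(L)\le-\sum_{t<T}\alpha_t\beta_t$.

*Randomized plans.* Play an ordered sequence with independent uniform signs. Fix $M\in\mathcal M(\kappa L)$, and let $B_t=\mathbb E\|x_t-x^{u_t}\|^2$, with $B_{-1}=0$. The sign at stage $t$ is independent of $x_t$, so

$$
B_t=\mathbb E\|x_t-o_t\|^2+\alpha_t^2\le B_{t-1}/p+\alpha_t^2.
$$

By induction $B_t\le\alpha_t^2\beta_t$. Hence $V_{\rm rand}(\kappa L)\ge-\kappa_\rho\sum_{t<T}\alpha_t\sqrt{\beta_t}$.

The hypothesis says that $\lim_t\beta_t=1/(1-p)>\kappa_\rho^2$, the limit being infinite if $p=1$. Since $\alpha_t\ge1$, the terms $\alpha_t(\beta_t-\kappa_\rho\sqrt{\beta_t})$ eventually exceed a positive constant. Their sum is positive for large $T$. $\square$

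## 7. Limits of the Main Theorem

### 7.1. The Dimension Condition

If the sample may be exponential in $d$, no constant factor makes up for the lack of feedback. In particular, the dependence on $n$ in (D) cannot be reduced to $o(\log n)$.

**Proposition 7.1.** *For all integers $\kappa,d\ge1$, there is an instance with $m=3$, $T=2$ and $n\le3(41\kappa^2)^d$ such that $V_{\rm rand}(L)<V_{\rm fb}(\kappa L)$.*

*Proof.* Let $\omega=1/(20\kappa)$, $L=(1/\omega,1)$ and $x_0=(\kappa+\omega)e_1$. Take a maximal $\omega$-separated subset of the closed ball of radius $\kappa$ around $0$ that contains $\kappa e_1$. It is an $\omega$-net of the ball, with at most $(1+2\kappa/\omega)^d\le(41\kappa^2)^d$ points. On this net, sample each action $j\in\{0,1,2\}$ of the system

$$
f(x,j)=0,\qquad\rho(x,j)=-\operatorname{dist}(\langle x,e_1\rangle,\ j+3\mathbb Z).
$$

For $i\in\{-1,0,1\}$, the dynamics $f_i(x,j)=i\,\delta_j(x)e_1/\omega$ are compatible and lead to $x_1=ie_1$. Averaged over the three systems $(f_i,\rho)$, every sequence has return at most $-2/3$. So $V_{\rm rand}(L)\le-2/3$.

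Now let $M\in\mathcal M(\kappa L)$. The action $j\equiv\kappa\pmod3$ earns at least $-\kappa\omega$ at the first stage, and $\|x_1\|\le\kappa$. At the second stage, play the action with the best sampled reward at the net point nearest to $x_1$. It earns at least $-1/2-\kappa\omega$. So $V_{\rm fb}(\kappa L)\ge-3/5$. $\square$

### 7.2. The Dependence on the Accuracy

**Proposition 7.2.** *Unless P = NP, no algorithm has both properties of Theorem 5.4 and runs in time polynomial in $T$, $1/\varepsilon$ and the encoding length.*

*Proof.* We reduce from Exact Cover by 3-Sets [9]. Let $a_1,\dots,a_{m-1}\in\{0,1\}^k$ be the indicator vectors of the sets, and let $\mathbf 1=e_1+\dots+e_k$. Put

$$
x_0=0,\quad T=k/3+1,\quad L=(1,1),\quad\Omega=10k^2,\quad\varepsilon=(100k)^{-10},\quad\zeta=1/4.
$$

Choose $d>k$ of polynomial size satisfying (D).

For $j<m$, let $f(x,j)=x+a_j$ and $\rho(x,j)=\langle x,e_{k+1}\rangle$, sampled at the points $\pm\Omega e_i$ with $i\le k+1$. Let $f(x,m)=0$ and $\rho(x,m)=1-\|x-\mathbf 1\|$, sampled only at $\mathbf 1$.

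Suppose there is no exact cover. This system then visits only integer points of $\mathbb R^k$ other than $\mathbf 1$, so all its rewards are nonpositive. The first property gives $b\le0$.

Suppose there is an exact cover. Play its sets and then action $m$. Each nominal state $x\in\{0,1\}^k$ is a convex combination of the points $\pm\Omega e_i$, with variance at most $\Omega^2$. Let $(\hat f,\hat\rho)\in\mathcal M((1+\varepsilon)L)$. Averaging its Lipschitz inequalities with these weights gives

$$
\|\hat f(x,j)-x-a_j\|^2\le\big((1+\varepsilon)^2-1\big)\Omega^2\le3\varepsilon\Omega^2.
$$

Its trajectory thus stays within $\omega=2\sqrt\varepsilon\,\Omega T(1+\varepsilon)^T$ of the nominal one. By comparison with the sample at $\Omega e_{k+1}$, each of the first $T-1$ rewards is at least

$$
\Omega-(1+\varepsilon)\big(\sqrt{\Omega^2+k}+\omega\big)\ge-\varepsilon\Omega-k/\Omega-2\omega.
$$

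The last reward is at least $1-2\omega$. The return is therefore at least $3/4$, and the second property gives $b\ge1/2$. The value of $b$ decides the instance. $\square$

## 8. Conclusions

When the dimension is at least $C_\varepsilon\log(nT)$, min max generalization over all policies has a polynomial-time approximation scheme, with accuracy measured on the Lipschitz constants. In this regime, feedback, online learning and full knowledge of the system are worth at most a factor $1+\varepsilon$ to a planner who randomizes. For a planner who fixes one sequence, the critical factor is $\sqrt2$.

These guarantees do not give a ratio between returns. For $L_f\ge1$, a factor $1+\varepsilon$ on the dynamics can compound over the horizon. We have also made no attempt to make the memory length $\ell$ small enough for practical use.

Two questions remain open. One is whether the dependence on $T$ in (D) can be removed. The other is whether a polynomial-time algorithm can beat $\sqrt2$ when its deterministic sequence is compared only with other deterministic sequences.

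## Appendix A. Proof of Lemma 4.1

*Proof.* Dividing the points $y^{u,k}$ by $L_f$, we may assume $L_f=1$. Put $c=1-p/2\in[1/2,1)$. On the simplex, the objective (4.1) is an affine function of $\lambda$ plus $(p/2)\|\bar x\|^2+c\|\bar y\|^2$. In particular, it is convex.

**Optimality conditions.** Let $\lambda$ and $\lambda'$ be minimizers at $z$ and $z'$. Write

$$
e=z'-z,\quad\alpha=\bar x'-\bar x,\quad\beta=\bar y'-\bar y,\quad g=z-\bar x,\quad g'=z'-\bar x'=g+e-\alpha.
$$

Also write $\Delta D=D(\lambda')-D(\lambda)$ and $\Lambda=(p/2)\|\alpha\|^2+c\|\beta\|^2$. By first-order optimality, replacing either minimizer by the other raises the corresponding objective by at least $\Lambda$:

$$
\|g-\alpha\|^2-\|g\|^2+c\,\Delta D\ge\Lambda,\qquad
\|g'+\alpha\|^2-\|g'\|^2-c\,\Delta D\ge\Lambda.
$$

Using $g'-g=e-\alpha$, these two inequalities give

$$
\big|c\,\Delta D-\langle g+g',\alpha\rangle\big|\ \le\ \langle e,\alpha\rangle-\Lambda\ \le\ \frac{\|e\|^2}{2p}.\tag{A.1}
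$$

For $e=0$ this forces $\alpha=0$, $\beta=0$ and $\Delta D=0$. So $Y_u$ and $R_u$ are well defined. At $z=x^{u,k}$, the point mass at $k$ has objective value $0$ and is a minimizer. This proves the interpolation property.

**The Lipschitz bound.** Put $\hat e=e-p\alpha/(2c)$. By (A.1) we have $\langle e,\alpha\rangle\ge\Lambda$. Since $2c\ge1$,

$$
\|\hat e\|^2\le\|e\|^2-p\|\beta\|^2-\frac{p^2}{2c}\Big(1-\frac1{2c}\Big)\|\alpha\|^2\le\|e\|^2-p\|\beta\|^2.\tag{A.2}
$$

Next, $R_u(z')^2-R_u(z)^2=\langle g+g',e-\alpha\rangle+q\,\Delta D$. Since $1-q/c=p/(2c)$ and $q\le c$, inequality (A.1) gives

$$
\big|R_u(z')^2-R_u(z)^2-\langle g+g',\hat e\rangle\big|\le\frac{\|e\|^2}{2p}.
$$

For $\omega>0$, let $R^\omega=(R_u^2+\omega^2)^{1/2}$. The sum $R^\omega(z)+R^\omega(z')$ is at least $\|g+g'\|$ and at least $2\omega$. Dividing by it yields

$$
|R^\omega(z')-R^\omega(z)|\le\|\hat e\|+\frac{\|e\|^2}{4p\omega}.
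$$

Together with (A.2), this shows that the increment of the map $(\sqrt p\,Y_u,R^\omega)$ between any two points $z,z'$ has norm at most $\|e\|+\|e\|^2/(4p\omega)$. Cutting the segment $[z,z']$ into $N$ equal parts improves the bound to $\|e\|+\|e\|^2/(4p\omega N)$. Letting $N\to\infty$ and then $\omega\to0$ proves (4.2).

**Computation.** Each evaluation is a convex quadratic program, so by (F4) it suffices to bound the sizes of the iterates. The optimality conditions form a linear complementarity system whose matrix does not depend on $z$ and whose right side is affine in $z$. This system has a basic solution. Hence, at each $z$, some minimizer $\lambda$ is the value of a rational affine map whose size is polynomial in that of the sample, $L_f$ and $p$, independently of $z$. The same is then true of $Y_u(z)$. A composition of at most $T$ such maps has polynomial size, and $R_u^2$ is a quadratic polynomial in $(z,\lambda)$. $\square$
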